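# Consistent Diffusion Meets Fujita: Non-Conservative Exact Minimizers That Sample the Wrong Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Daras, Dimakis and Daskalakis (2024) train diffusion models on noisy data by combining ambient score matching with a consistency loss. They prove that the optimal denoiser is the only minimizer among denoisers whose score is a gradient field, a constraint that training does not impose. We show that the constraint cannot be removed. For standard Gaussian data in dimension $d\ge7$ and any noise level, we construct another global minimizer. It is $C^\infty$, though not globally Lipschitz. It equals the optimal denoiser at every observed noise level, and it is exactly consistent from every starting point. For $d\ge8$, all but seven coordinates of its output can be made to approximate any prescribed distribution in the weak topology. Our main technical result is a nonzero smooth solution of the Fujita equation $g_t=\Delta g+g^2$ on $\mathbb R^6$ that is bounded below and vanishes identically in finite time.

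## 1. Introduction

Data observed at noise level $t_n$ supply a regression target for the denoiser only at levels above $t_n$. Daras et al. (2024) reach the lower levels by requiring the model's predictions to form a martingale along its own sampling trajectories.

Their informal main theorem (Theorem 3.4) says that minimizing the resulting objective recovers the optimal denoiser everywhere. The formal version (Theorem A.6) assumes that the model's score is conservative. This looks like a technicality. Above $t_n$ the loss already forces the score to be a gradient, and one might expect consistency to carry that property downwards. Indeed, Daras et al. (2023, Section 3) remark that conservativeness at a single time is enough.

We show that the assumption is essential. Our contributions are:

i. For Gaussian data in dimension $d\ge7$, we prove that the unconstrained objective has smooth global minimizers other than the optimal denoiser. Their excess loss is zero.

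ii. For $d\ge8$, we prove that the distributions these minimizers generate on the last $d-7$ coordinates are weakly dense in all distributions.

iii. We construct a counterexample to backward uniqueness for the Fujita equation, with enough control at infinity to give true martingales.

## 2. Background and Related Work

### 2.1 Background on ambient training with consistency

We index time by the noise variance, so that $p_t=p_0*\mathcal N(0,tI)$. Other schedules are changes of clock. Write $h^*(x,t)=\mathbb E[X_0\mid X_t=x]$ for the optimal denoiser. A denoiser $h$ defines the sampler

$$dX=\frac{h(X,t)-X}{t}\,|dt|+d\bar w,\tag{2.1}$$

where $t$ decreases and $\bar w$ is a Brownian motion. We call $h$ **consistent** if, for all $x$ and $t>0$, the solution started from $X_t=x$ exists down to time $0$ and

$$h(x,t)=\mathbb E[h(X_{t'},t')\mid X_t=x]\qquad(0\le t'<t),\tag{2.2}$$

with an absolutely convergent expectation.

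The objective of Daras et al. (2024) has two terms. The first is minimized when $h=h^*$ for $t>t_n$. The second averages the squared difference between the two sides of (2.2). So every consistent $h$ that equals $h^*$ above $t_n$ is a global minimizer, however the terms are weighted. Their uniqueness theorem adds two constraints:

- **(A1)** $h(x,0)=x$.
- **(A2)** $(h(x,t)-x)/t$ is a gradient in $x$ for every $t$.

### 2.2 Prior work on the limits of the method

The uniqueness argument under (A2) comes from Daras et al. (2023). Lu, Wu and Yu (2025) and Daras, Cherapanamjeri and Daskalakis (2024) show that learning from finitely many noisy samples is statistically expensive. That obstruction disappears with infinite data, whereas ours remains. We know of no earlier example of two exact minimizers.

### 2.3 Prior work on the underlying equation

The infinitesimal form of (2.2) is the vector Burgers equation (Daras et al., 2023; see also Lai et al., 2023). Jenssen (2025) gives gradient solutions that violate forward uniqueness when the initial data are attained in $L^p$. Our question concerns backward uniqueness.

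For the differential equation alone, a shear flow built from Tychonoff's (1935) solution is a counterexample. It gives only a local martingale, and it fails (2.2) because Gaussian convolution is injective. For bounded coefficients, backward uniqueness holds (Escauriaza, Seregin and Šverák, 2003). A second minimizer must avoid both obstacles.

## 3. Method

### 3.1 Exact minimizers with a prescribed output

**Theorem 3.1 (Main Theorem).** *Let $d\ge8$, $p_0=\mathcal N(0,I_d)$, $t_n>0$ and $\varepsilon>0$. Let $q$ be any probability measure on $\mathbb R^{d-7}$. There is $h\in C^\infty(\mathbb R^d\times[0,\infty);\mathbb R^d)$ such that:*

*(a) $h=h^*$ for $t\ge t_n$, and (A1) holds.*

*(b) $h$ is consistent.*

*(c) Start (2.1) from $p_t$ at any $t\ge t_n$, and let $X_0'$ be the last $d-7$ coordinates of the output. Then $\mathbb P(|X_0'-\Xi|>\varepsilon)<\varepsilon$ for some random vector $\Xi\sim q$.*

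*The same holds for $d\ge7$ and the last $d-6$ coordinates when $q$ is a point mass.*

Thus a model can attain the optimal loss and, with probability $0.99$, output an approximate copy of an arbitrary fixed image in all but six pixels.

### 3.2 From denoisers to the Fujita equation

For our data, $h^*(x,t)=x/(1+t)$. Set

$$r=\frac t{1+t},\qquad \tilde x=\frac{\sqrt2\,x}{1+t},\qquad h(x,t)=\frac{\tilde x+r\,v(\tilde x,r)}{\sqrt2}.\tag{3.1}$$

Then $v=0$ gives $h^*$, and (A1) holds for every $v$. By Itô's formula, the sampler becomes $d\tilde x=v\,|dr|+\sqrt2\,d\bar w$, and $h$ is a local martingale along it whenever

$$v_r=\Delta v+(v\cdot\nabla)v.\tag{3.2}$$

Write $\tilde x=(y,\zeta,u)\in\mathbb R^6\times\mathbb R\times\mathbb R^{d-7}$. Substitution shows that

$$v=\big(0,\ 0,\ g(y,r)\,(u-M(\zeta,r))\big)\tag{3.3}$$

solves (3.2) if $g_r=\Delta g+g^2$ and $M_r=M_{\zeta\zeta}$. A negative $g$ pulls $u$ towards $M$. We need a solution that is mostly negative and then vanishes.

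For $T>0$, define

$$\gamma(t)=-\frac{e^{-4T/(T-t)}}{10\,t}\quad(0<t<T),\qquad \gamma(t)=0\quad(t\ge T).$$

Write $\langle y\rangle=(1+|y|^2)^{1/2}$.

**Theorem 3.2 (Finite-time vanishing).** *Let $0<\delta<T$ and $\varepsilon>0$. There is a smooth solution of $g_t=\Delta g+g^2$ on $\mathbb R^6\times(\delta,\infty)$ with $g=0$ for $t\ge T$. On $\mathbb R^6\times(\delta,T]$ it satisfies*

$$g=W+B,\qquad |W-\gamma|\le\varepsilon,\qquad B\ge0,\qquad \iint B\le\varepsilon.$$

*On the same set there is a function $\Theta$, locally in $W^{2,1}_p$ for all $p<\infty$, such that for some $C$,*

$$C^{-1}\le\frac{\Theta}{\langle y\rangle(1+B)}\le C,\qquad \Theta_t\ge\Delta\Theta+(B-C)\Theta.\tag{3.4}$$

**Proof Overview.** We start with a function close to $\gamma$ that solves the equation with a nonnegative source. We then remove the source one bounded region at a time.

In six dimensions the equation has concentrated steady states, called bubbles. A bubble of width $\lambda$ acts on its surroundings like a point source of strength proportional to $\lambda^2$. Its unstable mode lets us choose when it decays. A fine array of bubbles with suitable lifetimes therefore imitates the source to any accuracy (Lemma A.3).

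After these bubbles decay, we cancel the error exactly by a small change to the source farther out (Lemma A.4). Iteration removes the source everywhere. Finally, $\Theta$ shows that no expectation escapes to infinity. The Appendix contains the full proofs.

**Developing Intuition.** A typical trajectory misses the bubble cores and is contracted towards $M$. A rare trajectory enters a core, where $g$ is large and positive, and is thrown far outwards. The two effects balance exactly in expectation, and (2.2) tests only expectations.

## 4. Discussion and Other Related Work

Theorem 3.1 is compatible with Theorem A.6 of Daras et al. (2024). It shows that their Theorem 3.4 fails if read without (A2), even for smooth functions satisfying (A1). It also shows that conservativeness at a single time is insufficient without further hypotheses: our score is conservative at every $t\ge t_n$.

Several ingredients have precedents.

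- Velocities linear in one variable are the classical stagnation-point ansatz (Childress et al., 1989).
- We use a form of inner–outer gluing (Cortázar, del Pino and Musso, 2020).
- The law $\lambda'/\lambda=\frac54G$ for a bubble in a background $G$ appears in Filippas, Herrero and Velázquez (2000) and Harada (2020).
- Decay near a bubble is studied by Collot, Merle and Raphaël (2017) and Harada (2024).
- Producing a bulk term from many small objects follows the idea of Cioranescu and Murat (1982).

## 5. Conclusions, Limitations and Future Work

Ambient score matching and consistency do not by themselves identify the data distribution, even with infinite data and exact optimization.

Our result concerns the objective over smooth functions. It does not show that training a network finds these minimizers. Our $g$ is unbounded, as backward uniqueness requires, so $h$ is not globally Lipschitz.

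The approximation in Theorem 3.1(c) cannot hold in $W_1$ for every $q$. By Jensen's inequality, the output dominates $h^*(X_{t_n},t_n)$ in convex order. We leave open dimensions $2$ through $6$ and general non-Gaussian data.

## A. Theoretical Results

### A.1 Preliminaries

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\mathbb R^6)$. For bounded $f$, a *solution with source $f$* is a bounded continuous distributional solution of $G_t=\Delta G+G^2+f$. We use three known facts.

**(F1) The bubble** (Bianchi and Egnell, 1991; Cortázar et al., 2020). The function $U(z)=(1+|z|^2/24)^{-2}$ satisfies $\Delta U+U^2=0$. The operator $L=\Delta+2U$ has exactly one positive eigenvalue $\kappa$. Its normalized eigenfunction $Y$ is positive and decays exponentially, as does $\nabla Y$. The kernel of $L$ has the orthogonal basis

$$Z_0=2U+z\cdot\nabla U,\qquad Z_i=\partial_iU\quad(1\le i\le6).$$

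For $w\in H^1$ with $w\perp Y$,

$$\mathcal Q(w):=\|\nabla w\|^2-2(Uw,w)\ge c\min_{Z\in\ker L}\|\nabla(w-Z)\|^2.$$

Direct integration gives $(U,Z_0)=-\|U\|^2$ and $\|Z_0\|^2=\frac85\|U\|^2$.

**(F2) Local estimate** (Lieberman, 1996). Suppose $|w_t-\Delta w|\le C\rho^{-2}|w|+A$ on a backward parabolic cylinder of radius $\rho$. On the half cylinder,

$$|w|+\rho|\nabla w|\le C'\Big(\rho^{-3}\sup_t\|w(t)\|_{L^2(\text{ball})}+\rho^2A\Big).$$

If an initial time cuts the cylinder, add the initial supremum of $|w|+\rho|\nabla w|$ inside the parentheses.

**(F3) Null control** (Fernández-Cara and Zuazua, 2000). Fix a ball, a nonempty open subset $\omega$, and a time interval. For bounded $a$, the Dirichlet problem $w_t=\Delta w+aw+k\mathbf 1_\omega$ can be steered from any $w_0\in L^2$ to zero with $\|k\|_\infty\le C\|w_0\|_{L^2}$. The constant depends on $a$ only through a bound on $\|a\|_\infty$.

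**Lemma A.1 (Linear estimate).** *Let $\Lambda$ be large and $\tau_*\le\Lambda$. Suppose $|F(z,\tau)|\le\langle z\rangle^{-4}$ and $F(\tau)\perp\ker L$. Put $F^\perp=F-(F,Y)Y$. Then*

$$\phi_F(\tau)=\int_0^\tau e^{(\tau-s)L}F^\perp(s)\,ds-Y\int_\tau^{\tau_*}e^{\kappa(\tau-s)}(F(s),Y)\,ds$$

*solves $\phi_\tau=L\phi+F$ on $[0,\tau_*]$, and*

$$|\phi_F|+\langle z\rangle|\nabla\phi_F|\le C(\log\Lambda)^3\langle z\rangle^{-2}.$$

*Proof.* The second term is a bounded multiple of $Y$, so consider the first, which we call $\phi^\perp$. If $|f|\le\langle z\rangle^{-4}$, splitting at $|z|=\Lambda$ and applying Hardy's inequality gives

$$|(f,w)|\le C\sqrt{\log\Lambda}\,\|\nabla w\|+C\Lambda^{-1}\|w\|.\tag{A.1}$$

Let $\mathcal H=(\mathbb RY\oplus\ker L)^\perp$, and let $\mathcal A=-L+\Lambda^{-2}$ on $\mathcal H$. For $w\in\mathcal H\cap H^1$, use (F1) to write $w=w'+Z$ with $\|\nabla w'\|^2\le C\mathcal Q(w)$. Apply (A.1) to $\|Z\|^2=-(Z,w')$ and absorb the term $\Lambda^{-1}\|Z\|$. This bounds $\|Z\|$, and hence gives

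$$\|\nabla w\|\le C\sqrt{\log\Lambda}\,\|\mathcal A^{1/2}w\|.$$

Another application of (A.1) gives $\|\mathcal A^{-1/2}F^\perp\|\le C\log\Lambda$. By the spectral theorem, for $s\le\Lambda$,

$$\|\mathcal A^{1/2}e^{sL}F^\perp\|\le C\min(s^{-1/2},\,s^{-1}\log\Lambda).$$

Integrating yields $\|\mathcal A^{1/2}\phi^\perp\|\le C(\log\Lambda)^2$. By Hardy's inequality, $\|\phi^\perp/\langle z\rangle\|\le C(\log\Lambda)^3$. Extend $\phi^\perp$ and $F^\perp$ by zero to $\tau<0$, and apply (F2) with $\rho=\langle z\rangle/2$. ∎

### A.2 A bubble with a prescribed lifetime

Fix $K\ge1$ and $T$. Let $Q$ be a cube of small side $\ell$ and centre $y_0$, and let $t_*\in[0,T]$. Let $V$ be continuous on $Q\times[0,T]$ and zero elsewhere, with $|V|\le2K+2$. Constants and $o(1)$ terms in this subsection, as $\ell\to0$, depend only on $K$ and $T$.

Define $\lambda(t)$ and $\xi(t)$ by $\|U\|^2\lambda(0)^2=K\ell^6$, $\xi(0)=y_0$, and

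$$\lambda'=a_0\lambda,\qquad \xi_i'=a_i\lambda,\qquad a_i=-\frac{(V(\xi+\lambda\,\cdot\,,t)\,U,\ Z_i)}{\|Z_i\|^2}.\tag{A.2}$$

The $a_i$ are bounded, and a change of variables shows that they are smooth in $(\lambda,\xi)$. So the solution is unique, $\lambda\asymp\ell^3$, and $|\xi-y_0|\le C\ell^3$.

**Lemma A.2.** *For small $\ell$ there are a continuous $B\ge0$ and a bounded $S=S^0+S^1$, supported in $|y-y_0|\le\ell/3$, with*

$$B_t=\Delta B+B^2+VB-S\qquad(0\le t\le T),$$

*such that:*

1. *$|S^0|\le C$, and $\int S^0dy=\|U\|^2\lambda(t)^2\mathbf 1_{t<t_*}+o(\ell^6)$ for $t\notin[t_*,t_*+2\ell]$.*
2. *$|S^1|\le B$ and $\iint|S^1|^5=o(\ell^6)$.*
3. *$\int B\,dy\le C\ell^8$, and $B\le C\ell^4$ for $t\ge t_*+\ell$.*
4. *For fixed $\ell$ and $t_*$, $S$ is bounded uniformly in $V$, and it converges almost everywhere when $V$ converges uniformly.*

*Proof.* Let $N=\log(1/\ell)$.

**Step 1: before $t_*$.** Set $z=(y-\xi)/\lambda$ and $\tau=\int_0^t\lambda^{-2}$. Then $\tau_*:=\tau(t_*)\le C\ell^{-6}$. By (A.2), $F=VU+\sum_{i=0}^6a_iZ_i$ is orthogonal to $\ker L$, and $|F|\le C\langle z\rangle^{-4}$. Put

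$$\phi=\phi_F-N^4e^{\kappa(\tau-\tau_*)}Y,\qquad b=\lambda^{-2}U(z)+\phi(z,\tau).$$

Lemma A.1 gives

$$|\phi|+\langle z\rangle|\nabla\phi|\le CN^4\langle z\rangle^{-2},\qquad \phi(\tau_*)\le-N^4Y+CN^3\langle z\rangle^{-2}.\tag{A.3}$$

Differentiation gives $b_t=\Delta b+b^2+Vb-e$, where

$$e=\phi^2+V\phi+\sum_{i=1}^6(a_0z_i+a_i)\partial_i\phi,\qquad |e|\le CN^8\langle z\rangle^{-2}.$$

On $|y-y_0|\le\ell$ we have $\lambda^2\langle z\rangle^2\le C\ell^2$. Both $\phi$ and $e$ are therefore $o(\lambda^{-2}U)$ there.

**Step 2: leaving the bubble.** Take a cutoff $\tilde\eta$ at scale $\ell$, equal to $1$ on $|y-y_0|\le\ell/2$ and supported in $|y-y_0|\le\ell$. For $t>t_*$, set $e=0$, and let $b\ge0$ solve $b_t=\Delta b+b^2+Vb$ with data $\lambda^{-2}U+\tilde\eta\phi$ at $t_*$. The bounds below show that it exists up to time $T$.

Freeze $\lambda$ and $\xi$ at $t_*$, and write $\beta(z,\tau)=\lambda^2b(\xi+\lambda z,t_*+\lambda^2\tau)$. Then

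$$\beta_\tau\le\Delta\beta+\beta^2+C\lambda^2\beta.\tag{A.4}$$

The weight $w=\langle z\rangle^{-2}\langle\ell^2z\rangle^{-2}$ satisfies

$$cU\le w\le C\ell^{-4}U,\qquad Lw\le C\langle z\rangle^{-2}w\le\tfrac\kappa{16}w+CY.$$

Define

$$\bar\beta=U-\sigma Y+\nu w,\qquad \sigma=\lambda^2N^4e^{\kappa\tau/2},\qquad \nu=C_1\lambda^2N^3e^{\kappa\tau/8}.$$

For a large constant $C_1$, (A.3) gives $\beta(0)\le\bar\beta(0)$. Here we used $N^4(1-\tilde\eta)Y\le w$, which follows from the exponential decay of $Y$. Moreover,

$$\bar\beta_\tau-\Delta\bar\beta-\bar\beta^2-C\lambda^2\bar\beta\ge\big(\tfrac\kappa2\sigma-C\nu-\sigma^2Y\big)Y+\big(\tfrac\kappa{16}\nu-\nu^2-C\lambda^2\big)w.$$

Let $\tau_1=O(N)$ be the time at which $\sigma$ reaches $\sigma_*=\kappa/(4\|Y\|_\infty)$. On $[0,\tau_1]$ we have $\nu=o(\sigma)$, $\lambda^2=o(\nu)$ and $\nu\le CN^3\lambda^{3/2}=o(\ell^4)$. So the right side is nonnegative. By comparison, $\beta\le2U$ on this interval, and

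$$\beta(\tau_1)\le(1+o(1))U-\sigma_*Y.$$

We claim that this is at most $\mu^{-1}U_\mu$ for a fixed $\mu>1$ close to $1$, where $U_\mu=\mu^{-2}U(\cdot/\mu)$. With $s=|z|^2/24$, the ratio

$$U_\mu/U=\mu^2(1+s)^2/(\mu^2+s)^2$$

increases in $s$ from $\mu^{-2}$. At $s=5$ it equals $1+\frac43(\mu-1)+O((\mu-1)^2)$, which exceeds $\mu$. This proves the claim for $s\ge5$. For $s\le5$ it holds because $Y/U$ is bounded below there.

**Step 3: decay.** Shift time by $\tau_1$ and rescale by $\mu$. Then (A.4) still holds, and $\beta(0)\le\alpha U$ with $\alpha=1/\mu<1$. For $1<p<2$, let

$$D=1+(2-p)\tau/12+|z|^2/24.$$

Direct differentiation gives

$$(\partial_\tau-\Delta)D^{-p}\ge D^{-p-1}\Big[\frac{p(2-p)}{12}+\frac{p(p+1)}{6D}\Big].$$

By the AM–GM inequality with weights $2-p$ and $p-1$, the bracket is at least $c_pD^{1-p}$, where

$$c_p=\Big(\frac p{12}\Big)^{2-p}\Big(\frac{p(p+1)}{6(p-1)}\Big)^{p-1}\longrightarrow1\quad\text{as }p\uparrow2.$$

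Fix $p$ with $c_p>\alpha$. The function $\alpha e^{C\lambda^2\tau}D^{-p}$ is a supersolution of (A.4) wherever the bracket exceeds $\alpha e^{C\lambda^2\tau}D^{1-p}$. For $\tau\le1/\lambda$ this holds because $c_p>\alpha$. For $1/\lambda\le\tau\le T/\lambda^2$ it holds because $D^{1-p}=o(1)$.

Hence $\int\|\beta\|_\infty d\tau\le C$. Returning to (A.4), and using that $U$ is superharmonic,

$$\beta\le Ce^{\tau\Delta}U\le C\min(U,\tau^{-2}).$$

In the original variables, $b\le C\lambda^{-2}U(z)$ for all $t\ge t_*$, and $b\le C\ell^4$ for $t\ge t_*+\ell$.

**Step 4: cutting off.** Take a cutoff $\eta$ at scale $\ell$, equal to $1$ on $|y-y_0|\le\ell/6$ and supported in $|y-y_0|\le\ell/3$. The stated equation holds with

$$B=\eta b,\qquad S^0=2\nabla\eta\cdot\nabla b+b\Delta\eta-\eta(1-\eta)b^2,\qquad S^1=\eta e.$$

Item 3 follows from the bounds on $b$. Item 2 follows from Step 1, since $\iint|S^1|^5\le CN^{40}\lambda^6$.

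On the annulus where $\eta$ varies, (A.3) and (F2) give $b+\ell|\nabla b|\le C\ell^2$. For $t\ge t_*+2\ell$ this improves to $C\ell^4$. So $S^0$ is always bounded, and it is $o(1)$ after $t_*+2\ell$. Before $t_*$, the contributions of $\phi$ and $b^2$ to $S^0$ are pointwise $o(1)$. The remaining terms integrate to

$$-\int\eta\,\Delta U_\lambda(y-\xi)\,dy=\int\eta\,U_\lambda(y-\xi)^2dy=(1+o(1))\lambda^2\|U\|^2.$$

This proves item 1.

For item 4, fix $\ell$. All bounds above are uniform in $V$. The solution of (A.2) depends continuously on $V$, so $F$ converges almost everywhere with a fixed dominating function. Duhamel's formula then gives convergence of $\phi$ and $\nabla\phi$, and of $b$ and $\nabla b$ after $t_*$. ∎

### A.3 Replacing a source by bubbles

**Lemma A.3.** *Let $A$ be a finite union of unit lattice cubes, and let $0<T_1<T_2<T$. Let $G$ be a solution on $[0,T]$ with source $f+m\mathbf 1_A$, where $m$ is smooth. Assume that on $A$,*

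$$|G|\le K,\qquad 0\le m\le K,\qquad m_t\le\tfrac52Gm,\qquad m=0\ \text{ for }t\ge T_1.$$

*For every $\nu\in(0,1)$ there is a solution $W+B$ with source $f$ such that*

$$\|W-G\|_\infty\le\nu,\qquad \iint B\le\nu,\qquad B\le\nu\ \text{ for }t\ge T_2.$$

*Here $B=\sum_jB_j$ is a finite sum of nonnegative continuous functions supported in disjoint open cubes $Q_j\subset A$ of side at most $1$, and*

$$(\partial_t-\Delta)B_j\ge B_j^2-C(K,T)\,(\mathbf 1_{Q_j}+B_j).\tag{A.5}$$

*Each $(\partial_t-\Delta)B_j$ is bounded.*

*Proof.* Tile $A$ by cubes $Q_j$ of side $\ell$ with centres $y_j$.

**Lifetimes.** Let $E=\exp(\frac52\int_0^tG)$. On $A$, the function $m/E$ is nonincreasing in $t$ and takes values in $[0,K]$. Draw independent $t_j\in[0,T_1]$ with $\mathbb P(t_j>t)=m(y_j,t)/(KE(y_j,t))$, and set

$$m_\ell=\sum_jKE(y_j,t)\,\mathbf 1_{Q_j}\mathbf 1_{t<t_j}.$$

These functions are uniformly bounded, and their means converge to $m\mathbf 1_A$. Their integrals against a bounded test function have variance $O(\ell^6)$. We can therefore fix realizations such that $m_\ell\rightharpoonup m\mathbf 1_A$ in $L^5$.

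**The equation for $W$.** Let $\psi$ be continuous with $|\psi|\le1$, and let $W=G+\psi$. Apply Lemma A.2 in each cube, with $V=2W\mathbf 1_{Q_j}$ and $t_*=t_j$. Write $S[\psi]=\sum_jS_j$. The supports are disjoint, so $W+\sum_jB_j$ has source $f$ provided that

$$\psi=\mathcal D\big(2G\psi+\psi^2+S[\psi]-m\mathbf 1_A\big),\qquad \mathcal Dk=\int_0^te^{(t-s)\Delta}k(s)\,ds.\tag{A.6}$$

Let $n(t)=\sup_{s\le t}\|\psi(s)\|_\infty$. By (A.2), (F1) and the continuity of $G$,

$$\lambda_j'/\lambda_j=\tfrac54G(y_j,t)+O(n(t))+o(1).$$

Consequently the function

$$\bar S=\sum_j\ell^{-6}\|U\|^2\lambda_j^2\,\mathbf 1_{Q_j}\mathbf 1_{t<t_j}$$

satisfies $|\bar S-m_\ell|\le Cn(t)+o(1)$. Items 1 and 2 of Lemma A.2 show that $S[\psi]-\bar S\rightharpoonup0$ in $L^5$ as $\ell\to0$, even if $\psi$ varies with $\ell$.

The operator $\mathcal D$ is compact from $L^5(A\times[0,T])$ to the supremum norm. Indeed, $5>(6+2)/2$ gives Hölder estimates, and the image decays uniformly at infinity. The right side of (A.6) is therefore at most

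$$C'\int_0^tn(s)\,ds+o(1)$$

in absolute value, uniformly in $\psi$. The constant $C'$ depends on $\|G\|_\infty$ but not on $\ell$.

For small $\ell$, the map in (A.6) thus preserves the closed convex set $\{|\psi|\le\nu e^{2C'(t-T)}\}$. By item 4, it is continuous with relatively compact image in the topology of locally uniform convergence. The Schauder–Tychonoff theorem gives a fixed point. Items 1–3 give the remaining claims. ∎

### A.4 Removing the source everywhere

**Lemma A.4 (Correcting from far away).** *Let $s_0<s_1<s_2<T$. Let $G$ be a solution on $[s_0,T]$ with source $f$, and suppose $f$ has bounded derivatives of all orders on $|y|>R-1$. Let $g$ be another solution with source $f$, with $\|g-G\|_\infty\le\nu$ sufficiently small.*

*Then there is a solution $\tilde g$ with source $f+e$ that equals $g$ for $t\le s_1$ and $G$ for $t\ge s_2$. The function $e$ is supported in $\{|y|\ge R\}\times[s_1,s_2]$ and has bounded derivatives of all orders. With $C$ independent of $g$ and $\nu$,*

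$$\|\tilde g-G\|_\infty+\|e\|_\infty+\|e_t\|_\infty\le C\nu.$$

*Proof.* The difference $w_2=g-G$ solves

$$w_t=\Delta w+(2G+w)w.\tag{A.7}$$

Work on $\{|y|<R+4\}\times[s_1,s_2]$, with $\omega=\{R+2<|y|<R+3\}$. As initial datum, take $w_2(s_1)$ times a compactly supported cutoff equal to $1$ on $|y|\le R+3$.

For continuous $\hat w$ with $|\hat w|\le1$, apply (F3) with $a=2G+\hat w$. Consider the trajectories that reach zero with a control of size at most $C\nu$. They form a nonempty convex set, which depends on $\hat w$ with closed graph. They are $O(\nu)$, and they lie in a fixed compact set of continuous functions. Kakutani's theorem gives a controlled solution $w_1=O(\nu)$ of (A.7) with $w_1(s_2)=0$.

On $|y|<R+2$, extend $w_1$ by $w_2$ before $s_1$ and by zero after $s_2$. It solves (A.7) there without control. Take a smooth $\chi(y)$ equal to $1$ for $|y|\le R$ and $0$ for $|y|\ge R+1$. Take a smooth $\vartheta(t)$ equal to $1$ before $s_1$ and $0$ after $s_2$. Set

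$$\tilde g=G+\chi w_1+(1-\chi)\vartheta w_2.$$

The residual $e$ has the stated support. Near that support, interior regularity bounds all derivatives of $G$. It then bounds each derivative of $\chi w_1$ and $w_2$ by $O(\nu)$. ∎

**Lemma A.5 (The starting point).** *Let $s(y)=\epsilon_0/\langle y\rangle$, $\bar g=\gamma(t+s(y))$ and $\bar m=\bar g_t-\Delta\bar g-\bar g^2$. There is $\theta>0$ such that, for all small $\epsilon_0>0$ and $t\in[\delta,T]$,*

$$\bar m\ge\tfrac25\gamma'(t+s(y))\ge0,\qquad \bar m_t\le\tfrac52(\bar g-2\theta)\bar m.$$

*Moreover, $\gamma'>0$ on $(0,T)$, and $\bar m=0$ where $t+s(y)\ge T$.*

*Proof.* Let $F(u)=-\gamma(T-u)$ for $0<u<T$. Then $F'=PF$ with $P=4T/u^2+1/(T-u)$. Since $P\ge10F$ and $P'\ge-P^2/2$, we have $F'\ge10F^2$ and $F''\ge5FF'$. At $u=T-t-s(y)>0$,

$$\bar m=(1-\Delta s)F'+|\nabla s|^2F''-F^2,$$

$$-\bar m_t=(1-\Delta s)F''+|\nabla s|^2F'''-2FF'.$$

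The first claim follows once $|\Delta s|\le\frac12$.

The second claim reads $-\bar m_t\ge\frac52(F+2\theta)\bar m$. As $u\downarrow0$, $F^{(k+1)}/F^{(k)}\to\infty$ for $k=0,1,2$. So the claim holds on some interval $(0,u_0]$, uniformly in small $\epsilon_0$ and $\theta$. On $[u_0,T-\delta]$ it is strict at $\epsilon_0=\theta=0$, because $F''-2FF'\ge3FF'$. Compactness finishes the proof. ∎

**Proof of Theorem 3.2.** Work on $[\delta,T]$. Choose $\theta\le\varepsilon/2$ and $\epsilon_0$ in Lemma A.5 so that $|\bar g-\gamma|\le\varepsilon/2$. Fix $c\in(0,\frac12)$ so small that $|e|+|e_t|\le c\bar m$ implies

$$(\bar m+e)_t\le\tfrac52(\bar g-\theta)(\bar m+e).$$

Let $\Omega_0=\emptyset$ and $\Omega_k=[-k,k]^6$ for $k\ge1$. Starting from $g_0=W_0=\bar g$ and $m_0=\bar m$, we construct solutions $g_k$ with source $m_k\mathbf 1_{\Omega_k^c}$ such that:

- $g_k(T)=0$.
- $g_k=W_k+B^{(1)}+\dots+B^{(k)}$, where $B^{(k)}$ is an array from Lemma A.3 in $\Omega_k\setminus\Omega_{k-1}$.
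- $\|W_k-W_{k-1}\|_\infty\le2^{-k}\theta$ and $\iint B^{(k)}\le2^{-k}\varepsilon$.
- $e_k=m_k-m_{k-1}$ has bounded derivatives of all orders, and $|e_k|+|\partial_te_k|\le2^{-k}c\bar m$.

Given $g_k$, let $A$ be the closure of $\Omega_{k+1}\setminus\Omega_k$. On $A$ we have $g_k=W_k$, which is within $\theta$ of $\bar g$. After a time shift, the hypotheses of Lemma A.3 hold with $K$ independent of $k$ and $T_1=T-\min_As$.

Choose $T_1<s_0<s_1<s_2<T$. Choose $R$ so large that $\Omega_{k+1}\subset\{|y|<R-1\}$ and $\bar m$ has a positive lower bound on $\{|y|\ge R\}\times[s_1,s_2]$. This is possible because $s(y)\to0$.

Apply Lemma A.3 with $T_2=s_0$ and accuracy $\nu$. After time $s_0$, the new solution has the same source as $g_k$ and is within $2\nu$ of it. Lemma A.4 turns it into a solution $g_{k+1}$ that equals $g_k$ after $s_2$. Both $W_{k+1}-W_k$ and $|e_{k+1}|+|\partial_te_{k+1}|$ are $O(\nu)$, with constants independent of $\nu$. A small enough $\nu$ completes the induction.

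The $g_k$ converge locally uniformly to a source-free solution $g=W+B$ with $g(T)=0$ and the required bounds. Its extension by zero is a continuous distributional solution. It is smooth by interior regularity.

Finally, enumerate all the bubbles and set

$$\Theta=\langle y\rangle+\sum_j\langle y_j\rangle B_j.$$

The sum is locally finite, and parabolic $L^p$ estimates give the stated regularity. On $Q_j$ we have $\langle y_j\rangle\asymp\langle y\rangle$, which gives the first part of (3.4). The constant in (A.5) is the same at every stage. Since the supports are disjoint, the $B_j^2$ terms cancel:

$$(\partial_t-\Delta-B)\Theta\ge-6-\langle y\rangle B-C\sum_j\langle y_j\rangle(\mathbf 1_{Q_j}+B_j)\ge-C\Theta.$$

This is the second part of (3.4). ∎

### A.5 Proof of the Main Theorem

Let $T=t_n/(1+t_n)$. If $\zeta_0\sim\mathcal N(0,2)$, some measurable function $\Xi$ of $\zeta_0$ has law $q$. Choose $\Phi\in C_c^\infty(\mathbb R;\mathbb R^{d-7})$ with

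$$\mathbb P\big(|\Phi(\zeta_0)/\sqrt2-\Xi|>\varepsilon/2\big)<\varepsilon/2,$$

and set $M=e^{r\Delta}\Phi$. If $q$ is a point mass, omit $\zeta$ and take $M$ constant. This gives the version for $d\ge7$.

For small $\delta$, apply Theorem 3.2 with accuracy $\delta$. Shift $g,W,B,\Theta$ so that their time argument is $r+2\delta$. Now $g$ is smooth for $r\ge0$ and vanishes for $r\ge T-2\delta$. Define $h$ by (3.1) and (3.3). It is smooth and satisfies (a).

**Consistency.** The coordinates $y$ and $\zeta$ are independent Brownian motions, and $u$ solves a linear equation with continuous coefficients. So the sampler has a unique solution and does not explode. The first two blocks of $\sqrt2h$ are $y$ and $\zeta$, which are martingales.

The last block is the local martingale $H=u+rgD$, where $D=u-M$. We have

$$dD=gD\,|dr|+d\mathcal M,\tag{A.8}$$

where $\mathcal M$ is a martingale independent of $y$. Its quadratic variation rate is bounded in terms of $d$ and $\Phi$.

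Start from any point at $r_1\le T-2\delta$, and run to $r_2\in[0,r_1)$. The drift of $\langle D\rangle$ is at most $(B+C)\langle D\rangle$. By (3.4) and the Itô–Krylov formula, the drift of $\Theta$ is at most $(C-B)\Theta$. Their covariation is zero. Hence $e^{-C'(r_1-r)}\Theta\langle D\rangle$ is a nonnegative supermartingale for some $C'$. Also,

$$|H|\le C(1+B)\langle D\rangle\le C\,\Theta\langle D\rangle/\langle y\rangle.$$

In particular, $H_{r_2}$ is integrable.

Stop when $|y|$ reaches $R$. Until then $g$ and $\nabla g$ are bounded, so the stopped $H$ is a true martingale. By the last display, paths stopped before $r_2$ contribute $O(1/R)$ to its expectation. Letting $R\to\infty$ gives $\mathbb EH_{r_2}=H_{r_1}$.

If $r_1>T-2\delta$, the drift vanishes until time $T-2\delta$. At that time $B=-W$ is bounded, so $\Theta\langle D\rangle$ is integrable. The tower property completes the proof of (b).

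**The output.** Start from the true noisy distribution. At $r=T$ the state is $\mathcal N(0,2(1-T)I)$. Thus the path of $y$ is independent of $(D_T,\mathcal M)$, and $\zeta_0\sim\mathcal N(0,2)$. Set

$$\Gamma_\delta(r)=\int_0^r\gamma(s+2\delta)\,ds,\qquad I=\int_0^{T-2\delta}B(y_r,r)\,dr.$$

The densities of $y_r$ are uniformly bounded, so $\mathbb EI\le C\delta$. Variation of constants in (A.8) gives

$$\mathbb E\big[|D_0|^2\,\big|\,y\big]\le Ce^{2(\delta+I)}\Big(e^{2\Gamma_\delta(T)}+\int_0^Te^{2\Gamma_\delta(r)}dr\Big),$$

with $C$ independent of $\delta$.

We have $\Gamma_\delta\le0$. Since $\gamma(t)\sim-e^{-4}/(10t)$ near zero, $\Gamma_\delta(r)\to-\infty$ for every $r>0$ as $\delta\to0$. By dominated convergence, $D_0\to0$ in probability. Since $X_0'=(\Phi(\zeta_0)+D_0)/\sqrt2$, part (c) holds for small $\delta$. ∎
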